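\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{assum}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cW}{\mathcal W}
\newcommand{\T}{\mathsf T}
\newcommand{\F}{\mathsf F}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\fl}{\operatorname{fl}_p}
\newcommand{\tl}{\underline t}

\begin{document}
\title{State-Aligned Perturbations and the Limits of Linear Speedup for the Well-Conditioned Linear Quadratic Regulator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The asynchronous parallel zero-order policy gradient (AZOPG) method solves the continuous-time linear quadratic regulator with a speedup that is linear in the number $M$ of workers. We study how long this speedup lasts and how far the running time can be reduced. We consider well-conditioned plants with a large number $n$ of states, $m\le n$ inputs, a bounded initial cost gap, and accuracies $\epsilon$ down to order $e^{-n}$. All bounds hold with constant probability. First, a rank-one perturbation built from the sampled initial state achieves time $O((mn/M+1)\log(1/\epsilon))$, even if the bounded job durations depend on the samples. Second, any method that does not know the state weight and receives cost differences with a fixed number of significant bits needs time $\Omega(\log(1/\epsilon)/\log(1+M/(mn)))$. In this model the new method is therefore optimal for $M\le mn$. Third, if sample-dependent durations can differ by a factor of two, then on every such plant the original AZOPG, with its best batch size and constant stepsize, takes worst-case time $\Theta((mn^2/M+\sqrt n)\log(1/\epsilon))$ to converge inside a sublevel set. Its linear speedup then ends at $\Theta(mn^{3/2})$ workers.
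\end{abstract}

\begin{IEEEkeywords}
Linear quadratic regulator, policy gradient, asynchronous parallel methods, lower bounds
\end{IEEEkeywords}

\section{Introduction}

Policy gradient (PG) methods can learn a controller from the costs of system rollouts alone, and the linear quadratic regulator (LQR) is the standard problem on which their efficiency is measured. Global convergence was proved in \cite{fazel}, and two-point estimates reduced the number of rollouts to $\widetilde O(1/\epsilon)$ \cite{malik} and then to $O(\log(1/\epsilon))$ \cite{moh}. For large systems, the dependence on the number $n$ of states and the number $m$ of inputs matters as much. With problem-dependent constants held fixed, the batch size and stepsize of \cite{moh} amount to $\widetilde O(mn^2\log(1/\epsilon))$ rollouts. This is the best bound for two-point PG that we know of.

Rollouts are often spread over $M$ asynchronous workers, as in A3C \cite{mnih}. Sha, Zhao and You \cite{sha} proved a linear speedup for such a scheme, the asynchronous parallel zero-order PG (AZOPG) method; see \cite{toso} for heterogeneous plants. Their batch size $\widetilde\Theta(mn)$ and stepsize $\widetilde\Theta((mn)^{-2})$ give time $\widetilde O((mn)^3\log(1/\epsilon)/M)$ for $M=\widetilde O(mn)$. However, an upper bound does not show where the speedup ends, or whether another method could use the workers better.

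We address both questions for well-conditioned plants with large $n$, a bounded initial cost gap and $\epsilon$ down to order $e^{-n}$. As in \cite{sha}, the PG methods use a small smoothing radius and a long horizon. The following bounds hold with constant probability.
\begin{enumerate}
\item Changing only the perturbation and its normalization reduces the time to $O((mn/M+1)\log(1/\epsilon))$. For $M\le mn$ this saves a factor $n$ in rollouts over \cite{moh}. When $m\log(1/\epsilon)\ll n$, it uses fewer rollouts than the state matrix has entries.
\item For $M\le mn$, this time is optimal among all methods that do not know the state weight $Q$ and receive cost differences with a fixed number of significant bits. More workers bring at most a logarithmic gain.
\item No batch size or constant stepsize lets the original AZOPG do as well. Suppose that job durations may depend on the samples and differ by a factor of two. Its best worst-case time to converge inside a sublevel set is then $\Theta((mn^2/M+\sqrt n)\log(1/\epsilon))$. The term $\sqrt n$ can be replaced by $1$ if the durations do not depend on the samples.
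\end{enumerate}
The first and third results rest on the same fact. The gradient of a single rollout has a large component along its own initial state, and the Lyapunov equation forces the mean of this component to give a descent direction. The AZOPG suffers this component as noise, whereas our perturbation measures it.

Our perturbation is related to node perturbation in neural networks \cite{werfel} and to exploration in action space \cite{vemula}, which form rank-one updates from the input that is currently observed. Here only the initial state is known, and the unknown dynamics bias the estimate. Lower bounds under non-vanishing noise appear in \cite{duchi} for two-point convex optimization and in \cite{tu} for PG on the LQR. Closer to our third result, Guillaume and Chhor \cite{gc} bound synchronous constant-step zero-order SGD from below on a constructed quadratic with vanishing noise. Our bound holds on every plant in the class and includes the effect of asynchrony. Schedulers that see the samples were studied in \cite{alistarh}, whose lower bound uses one very stale gradient, and data-dependent delays in \cite{dahan}. Our term $\sqrt n$ comes instead from the selection of noise, with each message late by at most one job length. The upper bounds use the virtual iterate technique \cite{mania,mishchenko}.

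Section \ref{sec:2} describes the setting and Section \ref{sec:3} states the results. Sections \ref{sec:4}--\ref{sec:6} prove them. Section \ref{sec:7} gives an example and Section \ref{sec:8} concludes. Routine estimates are proved in the Appendix.

\textit{Notations:} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\F$ for the Frobenius norm, and $\langle U,V\rangle=\Tr(U^\T V)$. For a scalar random variable, $\|Y\|_q=(\E|Y|^q)^{1/q}$. We put $d=mn$ and identify $\R^{m\times n}$ with $\R^d$. The positive constants $c,C$ may change between lines and depend only on the parameter $\kappa$ introduced below. The constant $C_q$ may also depend on $q$.

\section{Problem Formulation}\label{sec:2}

\subsection{The parameterized continuous-time LQR}
Let $(A,B)$ be controllable and $Q,R\succ0$. For a policy $K\in\R^{m\times n}$, put $A_K=A-BK$. A rollout of horizon $\tau$ from the state $\zeta$ costs
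\begin{equation}\label{cost}
f_\zeta^\tau(K)=\int_0^\tau \zeta^\T e^{A_K^\T t}(Q+K^\T RK)e^{A_Kt}\zeta\,dt .
\end{equation}
If $A_K$ is Hurwitz, then $f_\zeta(K):=f_\zeta^\infty(K)=\zeta^\T P(K)\zeta$, where $P=P(K)$ solves $A_K^\T P+PA_K+Q+K^\T RK=0$. The initial state has a distribution $\mathcal D$ with $\E\zeta\zeta^\T=I$. The objective is $f=\E f_\zeta$, and its minimizer is $K^*$. Define
\[
E(K)=2(RK-B^\T P(K)),\qquad X_\zeta(K)=\int_0^\infty e^{A_Kt}\zeta\zeta^\T e^{A_K^\T t}dt,\qquad X(K)=\E X_\zeta(K).
\]
It is standard \cite{moh} that $E(K^*)=0$ and
\begin{equation}\label{grad}
\nabla f_\zeta=EX_\zeta,\qquad \nabla f=EX,\qquad A_KX+XA_K^\T+I=0 .
\end{equation}
Let $\Delta(K)=f(K)-f(K^*)$, with $\Delta(K)=\infty$ if $A_K$ is not Hurwitz. A policy is \emph{$\epsilon$-accurate} if $\Delta(K)\le\epsilon$. Given an initial policy $K_0$ and a level $b$, we write
\[
\Delta_0=\Delta(K_0),\qquad \ell=\log(\Delta_0/\epsilon),\qquad \cQ=\{K:\Delta(K)\le b\}.
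\]

\subsection{The asynchronous parallel setting}
In the AZOPG of \cite{sha}, each of $M$ workers repeats the following \emph{job}. It pulls the master's policy $K$, and independently samples $\zeta\sim\mathcal D$ and $U$ uniform on the sphere $\|U\|_\F=\sqrt d$. It then sends the message
\begin{equation}\label{iso}
F=aU,\qquad a=\frac{f_\zeta^\tau(K+rU)-f_\zeta^\tau(K-rU)}{2r}.
\end{equation}
The master collects messages in a buffer. Whenever the buffer holds $N$ messages, the master subtracts $\eta$ times their average from its policy and empties the buffer. We write $h=\eta/N$ for the stepsize per message.

All workers start at time $0$. At any instant $t$, the master first processes the arriving messages, and their senders then pull the resulting policy $K(t)$. A \emph{schedule} determines the job durations and the order of simultaneous arrivals. It is \emph{causal} if what happens at time $t$ depends only on its own randomness and on samples drawn before $t$. It is \emph{oblivious} if it does not depend on the samples at all. The timing assumption of \cite{sha} only bounds the durations, so it admits both kinds.

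The analysis in \cite{sha} shows that the policy becomes accurate while staying in a sublevel set. Accordingly, we let $T$ be the first time at which $K(t)$ is $\epsilon$-accurate, and set $T=\infty$ if $K(t)$ leaves $\cQ$ earlier.

\section{State-Aligned Perturbations and the Limits of Speedup}\label{sec:3}

\subsection{The aligned AZOPG}
For an integer $p\ge1$, let $\fl$ denote floating-point truncation. That is, $\fl(0)=0$ and
\[
\fl(s)=\operatorname{sign}(s)\,2^{k-p}\lfloor 2^{p-k}|s|\rfloor\qquad\text{if }2^k\le|s|<2^{k+1},\ k\in\mathbb Z .
\]
Its relative error is at most $2^{-p}$. The case $p=\infty$ means no rounding.

The \emph{aligned AZOPG} keeps the master unchanged and uses the job in Algorithm \ref{alg}. Like the AZOPG, it needs no knowledge of $A,B,Q,R$ or of the state trajectory.

\begin{algorithm}[h]
\caption{One job of the aligned AZOPG}\label{alg}
\begin{algorithmic}[1]
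\STATE Read the master's policy $K$.
\STATE Independently sample $\zeta\sim\mathcal D$ and $v$ uniform on $\{-1,1\}^m$. Set $U=v\zeta^\T$.
\STATE Run two rollouts from $\zeta$ and set $a=\fl\big(f_\zeta^\tau(K+rU)-f_\zeta^\tau(K-rU)\big)/(2rn)$.
\STATE Send $F=aU$.
\end{algorithmic}
\end{algorithm}

Fix $\kappa\ge2$. The first two assumptions are quantitative forms of those in \cite{sha}. The third separates the dimensions from the conditioning.

\begin{assum}\label{a1}
The entries of $\zeta$ are i.i.d.\ with mean zero, variance one and modulus at most $\kappa$.
\end{assum}
\begin{assum}\label{a2}
Every job lasts between $\tl>0$ and $\bar t\le\kappa\tl$.
\end{assum}
\begin{assum}\label{a3}
The spectral norms of $A$, $B$, $Q^{\pm1}$, $R^{\pm1}$ and $P(K^*)$ are at most $\kappa$. Moreover, $m\le n$ and $100\Delta_0\le b\le\kappa$.
\end{assum}

We fix a small constant $c_0$ and then a large constant $C_0$, both depending only on $\kappa$, and require
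\begin{equation}\label{par}
n\ge C_0,\qquad be^{-n}\le\epsilon\le e^{-C_0}\Delta_0,\qquad 0<r\le c_0\epsilon^{1/4}d^{-5/4},\qquad \tau\ge C_0\log\frac d{r\epsilon}.
\end{equation}
In particular, $C_0\le\ell\le n$ and $\log(b/\Delta_0)\le n$.

\begin{theorem}\label{t1}
Suppose that Assumptions \ref{a1}--\ref{a3} and \eqref{par} hold. Let $N\le M$, $C_0\le p\le\infty$ and $h=c_0/(mn+M)$. Under every causal schedule, with probability at least $0.9$, the aligned AZOPG satisfies
\[
T\le C\bar t\Big(\frac{mn}M+1\Big)\ell .
\]
\end{theorem}

\subsection{A lower bound for all methods}
Let every job last exactly $\tl$. At each multiple of $\tl$, a \emph{$p$-bit method} chooses the master's policy. For each worker it also chooses a state $\zeta$, two gains $K',K''$ and a finite horizon $\tau$, and the job returns $\fl(f_\zeta^\tau(K')-f_\zeta^\tau(K''))$. These choices may be any measurable functions of a random seed and of the numbers returned so far. The gains need not be stabilizing. The method may know $A,B,R$, but it is not given $Q$. The aligned AZOPG is a $p$-bit method.

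\begin{theorem}\label{t2}
There is an absolute constant $c>0$ with the following property. Let $n\ge3$, $m\le n$, $M\ge1$, $1\le p\le\infty$ and $0<\epsilon\le c$. For every $p$-bit method, there is a problem satisfying Assumption \ref{a3} with $\kappa=2$ and $b=1$ on which, with probability at least $1/2$, the master holds no $\epsilon$-accurate policy up to time
\begin{equation}\label{lb}
c\,\tl\,\max\Big\{\frac{mn}M,\ \frac{\log(1/\epsilon)}{p\log(1+M/(mn))}\Big\}.
\end{equation}
\end{theorem}

Since $\log(1+x)\le x$, Theorems \ref{t1} and \ref{t2} match for fixed finite $p\ge C_0$ and all $M\le mn$. Even exact costs do not remove the factor $mn$.

\subsection{The running time of the original AZOPG}
\begin{theorem}\label{t3}
Suppose that Assumptions \ref{a1}--\ref{a3} and \eqref{par} hold, and consider the AZOPG \eqref{iso}. Each bound below holds with probability at least $0.9$.
\begin{enumerate}
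\item[(a)] If $N\le M$ and $h=c_0/(mn^2+\sqrt nM)$, then $T\le C\bar t(mn^2/M+\sqrt n)\ell$ under every causal schedule.
\item[(b)] If $N\le M$ and $h=c_0/(mn^2+M)$, then $T\le C\bar t(mn^2/M+1)\ell$ under every oblivious schedule.
\item[(c)] Let $\bar t\ge2\tl$. For all $M,N\ge1$ and $\eta>0$, there is an oblivious schedule with $T\ge c\,\tl\,mn^2\ell/M$, and there is a causal schedule with
\[
T\ge c\,\tl\Big(\frac{mn^2}M+\sqrt n\Big)\ell .
\]
\end{enumerate}
\end{theorem}

Part (c) holds for every plant and initial policy satisfying the assumptions. With the best tuning and the worst causal schedule, the speedup over one worker is thus $\Theta(\min\{M,mn^{3/2}\})$. The constants do not depend on $b/\Delta_0$, which may be exponentially large in $n$. Hence (c) persists even if an exponentially large growth of the initial error is tolerated.

\section{Proof of Theorem \ref{t1} and Theorem \ref{t3}(a), (b)}\label{sec:4}
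We first describe a single message. We then bound the sum of the messages that the master has not yet applied, and finish with a stopping argument.

\subsection{Preliminary Lemmas}
Let $\phi=\min\{\Delta,b\}$. The first lemma records standard properties with dimension-free constants.

\begin{lemma}\label{reg}
Under Assumption \ref{a3}, the following hold for $K\in\cQ$.
\begin{enumerate}
\item[(a)] $\|K\|\le C$, $cI\preceq X(K)\preceq CI$, and $\|e^{A_{K+Z}t}\|\le Ce^{-ct}$ whenever $\|Z\|_\F\le c$.
\item[(b)] $\Delta(K)$, $\|K-K^*\|_\F^2$, $\|E(K)\|_\F^2$ and $\|\nabla f(K)\|_\F^2$ agree up to constant factors.
\item[(c)] $\|\nabla f(K')-\nabla f(K)\|_\F\le C\|K'-K\|_\F$ for $K'\in\cQ$.
\item[(d)] For every $Z$, $\phi(K+Z)\le\Delta(K)+\langle\nabla f(K),Z\rangle+C\|Z\|_\F^2$. Consequently, $\phi(K+Z)\le2\Delta(K)+C\|Z\|_\F^2$.
\end{enumerate}
\end{lemma}

The next lemma is the main structural fact.

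\begin{lemma}\label{align}
Under Assumptions \ref{a1} and \ref{a3}, let $n\ge C_0$, $K\in\cQ$ and $\Gamma=\frac1n\E[\nabla f_\zeta(K)\zeta\zeta^\T]$. Then $\langle\nabla f(K),\Gamma\rangle\ge c\Delta(K)$.
\end{lemma}
\begin{proof}
For any square matrix $S$, the independence of the entries of $\zeta$ gives
\[
\E[\zeta\zeta^\T S\zeta\zeta^\T]=\Tr(S)I+S+S^\T+(\E\zeta_1^4-3)\operatorname{Diag}(S).
\]
Take $S=e^{A_K^\T t}$ and use Lemma \ref{reg}(a). We obtain $\E[X_\zeta\zeta\zeta^\T]=H+H'$, where $\|H'\|\le C$ and
\[
H=\int_0^\infty\Tr(e^{A_Kt})e^{A_Kt}dt=\sum_{j=1}^nZ_j,\qquad Z_j=-(A_K+\lambda_jI)^{-1}.
\]
Here $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $A_K$. Let $\dagger$ denote the conjugate transpose. By \eqref{grad} and $\operatorname{Re}\lambda_j<0$,
\begin{align*}
Z_jX+XZ_j^\dagger&=-Z_j\big[X(A_K+\lambda_jI)^\dagger+(A_K+\lambda_jI)X\big]Z_j^\dagger\\
&=Z_j\big[I-2(\operatorname{Re}\lambda_j)X\big]Z_j^\dagger\ \succeq\ Z_jZ_j^\dagger\ \succeq\ \frac{I}{4\|A_K\|^2}.
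\end{align*}
Summing over $j$ gives $HX+XH^\T\succeq cnI$. Therefore
\[
n\langle\nabla f,\Gamma\rangle=\tfrac12\Tr\big(E(HX+XH^\T)E^\T\big)+\langle EX,EH'\rangle\ge(cn-C)\|E\|_\F^2 .
\]
Lemma \ref{reg}(b) finishes the proof.
\end{proof}

From now on, $\sigma=1$ for the aligned AZOPG and $\sigma=\sqrt n$ for the original one. The next two lemmas, like Lemma \ref{reg}, are proved in the Appendix.

\begin{lemma}\label{mom}
Assume Assumptions \ref{a1} and \ref{a3}, condition \eqref{par} and $p\ge C_0$. Let $F=aU$ be a message computed at $K$, where $\epsilon<\Delta:=\Delta(K)\le b$. For all $\|V\|_\F=1$ and $q\ge2$,
\begin{equation}\label{mom1}
\langle\nabla f(K),\E F\rangle\ge c\Delta,\qquad \|\E F\|_\F\le C\sqrt\Delta,\qquad \|a\|_q+\|\langle F,V\rangle\|_q\le C_q\sigma\sqrt\Delta .
\end{equation}
For the original AZOPG, we also have
\begin{equation}\label{mom2}
\operatorname{Var}\langle F,V\rangle\ge cn\Delta .
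\end{equation}
\end{lemma}

\begin{lemma}\label{conc}
Let $\xi_1,\dots,\xi_L$ be martingale differences in $\R^d$, and let $\E_{l-1}$ denote expectation given the past. Suppose that $\E_{l-1}|\langle\xi_l,V\rangle|^q\le(C_qs)^q$ for all unit vectors $V$ and all $q\ge2$. Then $Z=\sum_l\xi_l$ satisfies
\[
\|\langle Z,V\rangle\|_q\le C_qs\sqrt L,\qquad \Big\|\,\|Z\|^2-\sum_l\E_{l-1}\|\xi_l\|^2\Big\|_q\le C_qs^2\big(d\sqrt L+L\sqrt d\big).
\]
\end{lemma}

\subsection{Bounding the pending messages}
We treat the three upper bounds together. Put $\alpha=\sigma$ for Theorems \ref{t1} and \ref{t3}(a), and $\alpha=1$ for Theorem \ref{t3}(b). In each case $h=c_0/(d\sigma^2+\alpha M)$. With $W=\lceil(\kappa+2)(d\sigma^2/\alpha+M)\rceil$, we have
\begin{equation}\label{step}
W\ge d,\qquad hd\sigma^2\le c_0,\qquad h\alpha W\le Cc_0 .
\end{equation}
In the rest of this section, $c$ and $C$ do not depend on $c_0$.

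Number the jobs in the order in which they start, breaking ties by worker index. Job $i$ pulls $K_i$ and sends $F_i=a_iU_i$. Put $\Delta_i=\Delta(K_i)$. We condition on the schedule's own randomness. By causality, $K_i$ is then determined by the samples of jobs $1,\dots,i-1$, and the sample of job $i$ is independent of them. Define
\[
Y_i=K_0-h\sum_{l\le i}F_l,\qquad D_i=\|K_i-Y_{i-1}\|_\F=h\Big\|\sum_{l\in\mathcal P_i}F_l\Big\|_\F ,
\]
where $\mathcal P_i$ is the set of earlier jobs that have not been applied when job $i$ starts.

A job arrives within time $\bar t$ of its start, and at most $(\kappa+1)M$ jobs start in that period. Fewer than $N\le M$ further jobs start while it waits in the buffer. Hence $\mathcal P_i\subseteq\cW_i:=\{l\ge1:i-W\le l<i\}$.

Let $\nu$ be the first $i$ at which one of the following occurs:
\begin{enumerate}
\item[(S1)] $\Delta_i\le\epsilon$;
\item[(S2)] $\Delta(Y_{i-1})>b/4$;
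\item[(S3)] $\Delta_i>b$;
\item[(S4)] the matrix with columns $\operatorname{vec}U_l$, $l\in\cW_i$, has squared spectral norm above $C_1W$.
\end{enumerate}
The indicator $\chi_i=\mathbf 1\{\nu>i\}$ is determined by the first $i-1$ samples. Let $\bar\imath=\lceil C_2\ell/h\rceil$. The constants $C_1,C_2$ are chosen below. By \eqref{par}, $\bar\imath\le n^2W\le W^3$.

\begin{lemma}\label{pend}
For every $i$,
\begin{equation}\label{pend1}
\E[\chi_iD_i^2]\le\frac{Cc_0^2}W\sum_{l\in\cW_i}\E[\chi_l\Delta_l].
\end{equation}
Moreover, with probability at least $0.98$, (S4) is false and $D_i^2\le Cc_0^2b$ for all $i\le\min\{\nu,\bar\imath\}$.
\end{lemma}
\begin{proof}
The $U_l$ are i.i.d. Each $\cW_i$ with $i\le\bar\imath$ lies in one of $n^2+1$ fixed blocks of $2W$ consecutive indices. By the bound \eqref{alpt} in the Appendix, for a suitable $C_1$, the probability that (S4) occurs for some $i\le\bar\imath$ is at most $2(n^2+1)e^{-c\sqrt d}\le0.01$.

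Suppose first that $\alpha=\sigma$. If $i\le\nu$ and (S4) is false at $i$, then, whichever subset $\mathcal P_i$ the schedule has selected,
\[
D_i^2\le C_1h^2W\sum_{l\in\cW_i}\chi_la_l^2 .
\]
Taking expectations and using \eqref{mom1} and \eqref{step} gives \eqref{pend1}. The conditional means of the terms $\chi_la_l^2$ sum to at most $CW\sigma^2b$. By \eqref{burk}, the remaining martingale has $L^q$ norm at most $C_q\sqrt W\sigma^2b$. Thus the displayed bound is at most $Cc_0^2b$, except with probability $C_qW^{-q/2}$.

In the case of Theorem \ref{t3}(b), the set $\mathcal P_i$ is deterministic and $W\ge dn$. For $i\le\nu$ we have $D_i=h\|\sum_{l\in\mathcal P_i}\chi_lF_l\|_\F$. Split this sum into the sum of its conditional means and a martingale $Z$. The first part has squared norm at most $CW\sum_{l\in\cW_i}\chi_l\Delta_l$, and $\E\|Z\|^2\le Cdn\sum_{l\in\cW_i}\E[\chi_l\Delta_l]$. This gives \eqref{pend1}. By Lemma \ref{conc} with $s^2=nb$, the quantity $\|Z\|^2$ is at most $CW^2b$ plus a term whose $L^q$ norm is at most
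\[
C_qnb(d\sqrt W+W\sqrt d)\le C_qbW^{7/4}.
\]
So $D_i^2\le Cc_0^2b$, except with probability $C_qW^{-q/4}$.

In both cases, take $q=16$ and a union bound over $i\le W^3$.
\end{proof}

\subsection{Proving the upper bounds}
Suppose that $\chi_i=1$. Then $K_i,Y_{i-1}\in\cQ$, and Lemma \ref{reg}(c), (d) and \eqref{mom1} give
\[
\E_{i-1}\phi(Y_i)\le\phi(Y_{i-1})-ch\Delta_i+ChD_i\sqrt{\Delta_i}+Ch^2d\sigma^2\Delta_i .
\]
The last term is at most $Cc_0h\Delta_i$, and $\phi(Y_{i-1})\le2\Delta_i+CD_i^2$ by Lemma \ref{reg}(d). For small $c_0$, Young's inequality yields a constant $\gamma>0$, independent of $c_0$, such that
\[
\E_{i-1}\phi(Y_i)\le(1-\gamma h)\phi(Y_{i-1})-\gamma h\Delta_i+ChD_i^2 .
\]
Multiply by $\chi_iw_i$, where $w_i=(1-\gamma h)^{-i}$, take expectations and sum over $i\le\bar\imath$. By \eqref{step}, $w_i\le2w_l$ for $l\in\cW_i$, and each $l$ belongs to at most $W$ windows. So \eqref{pend1} absorbs the terms in $D_i^2$ when $c_0$ is small. With $j=\min\{\nu-1,\bar\imath\}$, we obtain
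\begin{equation}\label{energy}
\E[w_j\phi(Y_j)]+\frac{\gamma h}2\sum_{i\le\bar\imath}w_i\E[\chi_i\Delta_i]\le\Delta_0 .
\end{equation}

By the first term, the probability that $\nu\le\bar\imath$ and (S2) holds at $\nu$ is at most $4\Delta_0/b\le0.04$. Since $\gamma h\sum_{i\le\bar\imath}w_i=w_{\bar\imath}-1$, the second term gives
\[
\PP(\nu>\bar\imath)\le\frac{2\Delta_0}{\epsilon(w_{\bar\imath}-1)}\le0.01\qquad\text{for }C_2=2/\gamma .
\]
Outside these two events and the exceptional event of Lemma \ref{pend}, we have $\nu\le\bar\imath$, and (S2) and (S4) are false at $\nu$. Lemma \ref{reg}(d) then gives $\phi(K_\nu)\le b/2+Cc_0^2b<b$, so (S3) is false as well. Hence (S1) holds at $\nu$.

Every value of $K(t)$ is pulled by some job, and job $\bar\imath$ starts by time $\bar t\,\bar\imath/M$. Therefore $T\le\bar t\,\bar\imath/M$ with probability at least $0.9$. Substituting the three values of $h$ proves Theorem \ref{t1} and Theorem \ref{t3}(a), (b). \hfill$\square$

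\section{Proof of Theorem \ref{t2}}\label{sec:5}
We construct a family in which every cost is affine in the unknown parameter. The posterior then stays log-concave, which limits the information in a floating-point number even though its exponent is unbounded. All constants in this section are absolute.

\subsection{The family of problems}
Let $m'=\min\{m,\lfloor n/2\rfloor\}$ and $d'=m'(n-m')$, so that $d/5\le d'\le d$. Let $\gamma=1/100$, and let $S$ be the shift with $Se_j=e_{j+1}$ for $j<n$ and $Se_n=0$. For $\Theta\in\R^{m'\times(n-m')}$, set
\[
A=-\tfrac12I+\gamma S,\qquad B=\gamma[e_1,\dots,e_m],\qquad R=I,\qquad Q_\Theta=\begin{bmatrix}I&\Theta\\ \Theta^\T&I\end{bmatrix}.
\]
The pair $(A,B)$ is controllable because $e_1$ is cyclic for $S$. Let $K_0$ be the optimal policy for $\Theta=0$. We call $\Theta$ \emph{admissible} if $\|\Theta\|_\F\le1/2$.

\begin{lemma}\label{sep}
Every admissible $\Theta$ satisfies Assumption \ref{a3} with $\kappa=2$ and $b=1$. For $\epsilon\le c$, the admissible $\Theta$ for which a given $K$ is $\epsilon$-accurate lie in a Frobenius ball of radius $C\sqrt\epsilon$.
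\end{lemma}
\begin{proof}
We have $\frac12I\preceq Q_\Theta\preceq\frac32I$ and $A+A^\T\preceq-(1-2\gamma)I$. Thus $P(K^*)\preceq P(0)\preceq2I$ and $\|K^*\|\le2\gamma$.

If $\|K\|\le1$, then $A_K=-\frac12I+\Xi$ with $\|\Xi\|\le2\gamma$, and $X(K)\preceq2I$. Put $Q'=Q_\Theta-Q_{\Theta'}$. The matrix $Z=P_\Theta(K)-P_{\Theta'}(K)$ solves $Z=Q'+\Xi^\T Z+Z\Xi$, so $\|Z-Q'\|_\F\le\|Q'\|_\F/24$. The first $m$ rows of $Q'$ contain $\Theta-\Theta'$, and $\|Q'\|_\F=\sqrt2\|\Theta-\Theta'\|_\F$. Since $E_\Theta(K)-E_{\Theta'}(K)=-2B^\T Z$, it follows that
\begin{equation}\label{bilip}
\gamma\|\Theta-\Theta'\|_\F\le\|E_\Theta(K)-E_{\Theta'}(K)\|_\F\le4\gamma\|\Theta-\Theta'\|_\F .
\end{equation}

Taking $K=K_0$ and $\Theta'=0$ gives $\|E_\Theta(K_0)\|_\F\le2\gamma$. Completing the square in the identity \eqref{diff} of the Appendix gives $\Delta_0\le\frac14\|X(K^*)\|\,\|E_\Theta(K_0)\|_\F^2\le2\gamma^2$. This proves the first claim. If $K$ is $\epsilon$-accurate for $\Theta$, then Lemma \ref{reg}(b) gives $\|K\|\le1$ and $\|E_\Theta(K)\|_\F\le C\sqrt\epsilon$. The second claim now follows from \eqref{bilip}.
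\end{proof}

\subsection{The information in one round}
We use the degree-one case of \cite[Theorem 8]{cw}. It states that a nonconstant affine function $s$ of a random vector with a log-concave density satisfies $\PP(|s|\le u\|s\|_2)\le Cu$ for all $u>0$.

\begin{lemma}\label{ent}
Let $\Theta$ have a log-concave density on $\R^{d'}$, let $s_1,\dots,s_M$ be affine functions of $\Theta$, and let $p<\infty$. The Shannon entropy of $(\fl(s_1),\dots,\fl(s_M))$ is at most $Cpd'\log(1+M/d')$.
\end{lemma}
\begin{proof}
Constant functions can be ignored. Rounding commutes with multiplication by powers of two, so we may assume that $1\le\|s_j\|_2<2$. Let $k_j=\lfloor\log_2|s_j|\rfloor$. The cited bound and Chebyshev's inequality give $\PP(k_j=k)\le C2^{-|k|}$.

Put $J=\max\{0,\lceil\log_2(M/d')\rceil\}$ and $z_j=\fl(s_j)\mathbf 1\{|k_j|\ge J\}$. Each exponent corresponds to $2^{p+1}$ rounded values. The atom at zero contributes at most $\PP(z_j\ne0)$ to the entropy of $z_j$. This entropy is therefore at most
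\[
C\sum_{|k|\ge J}2^{-|k|}(p+|k|)\le C2^{-J}(p+J).
\]
If $M\le d'$, then $J=0$ and $z_j=\fl(s_j)$. The total entropy is at most $CpM$, as required.

If $M>d'$, the $z_j$ have total entropy at most $Cd'(p+J)$. The remaining values, those with $|k_j|<J$, are determined by the cell of $\Theta$ in an arrangement of at most $2^{p+2}JM$ hyperplanes. Any $u\ge d'$ hyperplanes cut $\R^{d'}$ into at most $(eu/d')^{d'}$ cells. So the cell also has entropy at most $Cd'(p+J)$. Finally, $p+J\le Cp\log(1+M/d')$.
\end{proof}

\subsection{Proving the lower bound}
Draw the entries of $\Theta$ independently from $\mathcal N(0,1/(16d'))$. By Markov's inequality, $\Theta$ is admissible with probability at least $3/4$. Formula \eqref{cost} defines the costs for every $\Theta$, and they are affine in $\Theta$.

Fix the method's seed, and let $k$ be the number of rounds completed by the time \eqref{lb}. For small $c$, we have $k+1\le2d'\log(1/\epsilon)$. Let $\mathcal S$ be the event that $\Theta$ is admissible and one of the master's first $k+1$ policies is $\epsilon$-accurate. It suffices to prove $\PP(\mathcal S)\le0.3$. Averaging over the seed then gives an admissible $\Theta$ with success probability at most $0.4$.

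Consider a Gaussian with the above variance on an affine subspace of dimension $j\in[d'/2,d']$. Multiplying its maximal density by the volume of a ball shows that, for $\epsilon\le c$,
\begin{equation}\label{ball}
\text{every ball of radius $C\sqrt\epsilon$ has probability at most }(C'\epsilon)^{j/2}\le\epsilon^{j/4}.
\end{equation}

Suppose that the first term attains the maximum in \eqref{lb}. Then $kM\le d'/2$. Give the method the unrounded answers. After each round, the posterior is a Gaussian with the same variance on an affine subspace of dimension at least $d'/2$. By Lemma \ref{sep} and \eqref{ball}, $\PP(\mathcal S)\le(k+1)\epsilon^{d'/8}\le0.01$.

Otherwise $p<\infty$. Each rounded answer confines an affine function of $\Theta$ to an interval. The posterior is thus a Gaussian restricted to a convex set, and so it is log-concave. Let $y$ be the transcript of the $k$ rounds, let $\pi(y)$ be its probability, and put $u=(d'/8)\log(1/\epsilon)$. Lemma \ref{ent} and the chain rule give
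\[
\E\log(1/\pi(y))\le Ckpd'\log(1+M/d')\le u/4
\]
for small $c$. Hence $\pi(y)<e^{-u}$ with probability at most $1/4$. There are at most $e^u$ other transcripts, and each determines $k+1$ policies. By Lemma \ref{sep} and \eqref{ball},
\[
\PP(\mathcal S)\le\tfrac14+(k+1)e^u\epsilon^{d'/4}=\tfrac14+(k+1)\epsilon^{d'/8}\le0.3 .
\]
This proves Theorem \ref{t2}. \hfill$\square$

\section{Proof of Theorem \ref{t3}(c)}\label{sec:6}
We normalize $\tl=1$, write $x=K-K^*$, and use $\|\cdot\|$ for the norm of $\R^d$. By Lemma \ref{reg}(b), $\|x\|^2$ and $\Delta(K)$ are comparable on $\cQ$. We use two schedules.

\subsection{A synchronous schedule}
Let $L=N\lceil M/N\rceil$ and $j=\lceil L/M\rceil$. Divide time into rounds of length $j$. In each round, a worker performs either $j$ jobs of length $1$ or, if $j\ge2$, possibly $j-1$ jobs of length $j/(j-1)\le2$. Since $(j-1)M<L\le jM$, we can make the total exactly $L$.

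Only $L-M<N$ messages arrive strictly inside a round, so the policy is constant there. At the end of the round, all $L$ messages have been applied. One round therefore maps $x$ to $x^+=x-hS$, where $S$ is the sum of $L$ i.i.d.\ messages computed at $K$.

\begin{lemma}\label{round}
Let $\epsilon<\Delta(K)\le b$ and $s^2=h^2Ldn$. There is an event $\Omega$ of probability at least $1-d^{-4}$ such that
\[
\E\big[\mathbf 1_\Omega\|x\|^2/\|x^+\|^2\big]\le\exp(CL/(dn)).
\]
If $hL\le c_1$ and $s^2\le\sqrt d$, where $c_1$ is a small constant, the expectation is also at most $\exp(CLh)$.
\end{lemma}
\begin{proof}
Put $u=h\langle S,x\rangle/\|x\|^2$ and $\rho=h\|S\|/\|x\|$, so that $\|x^+\|^2/\|x\|^2=1-2u+\rho^2$. By \eqref{mom2}, $\E\|S\|^2\ge\|\E S\|^2+cLdn\|x\|^2$. By \eqref{mom1} and Lemma \ref{conc}, $(\E\|S\|^4)^{1/2}\le C(\|\E S\|^2+Ldn\|x\|^2)$. The Paley--Zygmund inequality gives
\begin{equation}\label{pz}
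\PP(\rho^2\ge cs^2)\ge c .
\end{equation}
In each case below, $\PP(\Omega)\ge1-d^{-4}$ follows from Markov's inequality with a large fixed moment, since $d\ge C_0$.

\emph{Case 1: $hL\le c_1$ and $s^2\le\sqrt d$.} Here $|\E u|\le ChL\le1/8$ and $\|u-\E u\|_q\le C_qs/\sqrt d\le C_qd^{-1/4}$. On $\Omega=\{|u|\le1/4\}$,
\[
\frac1{1-2u+\rho^2}\le1+2u+8u^2-\tfrac14\min\{\rho^2,1\}.
\]
The right side is positive everywhere. By \eqref{pz}, its expectation is at most
\[
1+ChL+Cs^2/d-c\min\{s^2,1\}\le1+ChL-\tfrac c2\min\{s^2,1\}.
\]
This proves the second claim. The last expression is at most $1$ if $s\ge1$, by the choice of $c_1$. It is also at most $1$ if $s<1$ and $hdn$ exceeds a large constant. Otherwise $h\le C/(dn)$. The first claim follows in each event.

Outside Case 1, we have $s^2>\sqrt d$ or $s^2=(hL)^2dn/L>c_1^2dn/L$.

\emph{Case 2: not Case 1, and $L\ge d^{1/4}$.} Let $\Pi$ be the projection onto the orthogonal complement of $x$ and $\E F$. The vectors $\Pi F_l$ are centered, and $\E\|\Pi F_l\|^2\ge cdn\|x\|^2$ by \eqref{mom2}. By Lemma \ref{conc}, the relative deviation of $\|\Pi S\|^2$ from its mean has $L^q$ norm at most $C_qd^{-1/8}$. Let $\Omega$ be the event that $\|\Pi S\|^2$ is at least half its mean. On $\Omega$ we have $\|x^+\|^2\ge h^2\|\Pi S\|^2\ge cs^2\|x\|^2$. The ratio is thus at most $C/s^2\le\max\{1,CL/(dn)\}$.

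\emph{Case 3: not Case 1, and $L<d^{1/4}$.} Now $s^2>\sqrt d$. Let $\Omega$ be the event that $|\langle U_l,x\rangle|\le d^{1/8}\|x\|$ and $|\langle U_l,U_{l'}\rangle|\le d^{5/8}$ for all $l$ and all $l'\ne l$. On $\Omega$, Gershgorin's theorem and the Cauchy--Schwarz inequality give
\[
\|S\|^2\ge\frac d2\sum_la_l^2,\qquad \langle S,x\rangle^2\le\sqrt d\,\|x\|^2\sum_la_l^2 .
\]
Hence $u^2\le2\rho^2/\sqrt d$, and so $1-2u+\rho^2\ge1-4/\sqrt d+\rho^2/2$. By \eqref{pz}, the expectation is at most $(1-c)/(1-4/\sqrt d)+C/\sqrt d\le1$.
\end{proof}

Suppose that Lemma \ref{round} gives the bound $e^g$. Let $x_j$ be the error after $j$ rounds, and stop when $\Delta\notin(\epsilon,b]$. The stopped process $e^{-jg}\|x_j\|^{-2}\prod_{i\le j}\mathbf 1_{\Omega_i}$ is a nonnegative supermartingale. Each round lasts at least $L/M$, so for every integer $k\ge0$,
\begin{equation}\label{sync}
\PP\big(T<(k+1)L/M\big)\le kd^{-4}+Ce^{kg-\ell}.
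\end{equation}
Take $g=CL/(dn)$ and $k=\lfloor c\ell dn/L\rfloor\le d^3$, with $c$ so small that $kg\le\ell/2$. The right side is at most $0.1$, which proves the oblivious lower bound. It also proves the causal lower bound when $M\le mn^{3/2}$.

\subsection{A sorting schedule}
Assume from now on that $M>mn^{3/2}$.

\begin{lemma}\label{sort}
For every $N$, there is a causal schedule with durations in $\{1,2\}$ and deterministic update times that has the following property. Let $x_k=K(k)-K^*$. If an update occurs at time $k$ and $\epsilon<\Delta(K(k-1))\le b$, then with conditional probability at least $1-e^{-cM}$,
\[
\|x_k\|\ge\beta\|x_{k-1}\|,\qquad \beta:=c_2hM\sqrt n ,
\]
where $c_2>0$ is a constant.
\end{lemma}
\begin{proof}
Let $J=\lfloor M/5\rfloor$. At each integer time $k\ge1$, exactly $M_k\in[M-2J,M-J]$ messages will arrive. We fix these numbers in advance.

If $N>J$, choose $M_k$ so that the buffer is left with at most $N-J$ messages. This is possible because only $J-1$ consecutive residues modulo $N$ are excluded, while $M_k$ has $J+1$ consecutive options. If $N\le J$, choose $M_k$ arbitrarily and note that $M_k-N\ge J$. In both cases, whenever an update occurs at time $k$, the first $J$ messages arriving at that time are applied.

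At least $M-2J\ge3J$ jobs start at time $k-1$. Before looking at their samples, form $J$ disjoint pairs of them, and mark $M-M_k-J\le J$ others. The marked jobs and one job of each pair are held until time $k+1$. The other job of each pair arrives at time $k$, and these $J$ messages come first. All remaining jobs, including those held earlier, follow in the order of the worker index. Exactly $M_k$ messages arrive, and every duration is $1$ or $2$.

Suppose that an update occurs at time $k$. Let $z_i,z_i'$ be the $(1,1)$ entries of the two messages in pair $i$. The schedule can deliver the larger one from every pair, or the smaller one from every pair. The two resulting values of $(x_k)_{11}$ differ by $h\sum_i|z_i-z_i'|$. Choosing the value of larger modulus gives
\[
\|x_k\|\ge\frac h2\sum_{i=1}^J|z_i-z_i'| .
\]
By \eqref{mom1}, \eqref{mom2} and the Paley--Zygmund inequality, each summand exceeds $c\sqrt n\|x_{k-1}\|$ with probability at least $c$. The summands are conditionally independent, so Hoeffding's inequality finishes the proof.
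\end{proof}

\subsection{Proving the term $\sqrt n$}
We choose the schedule according to $N$ and $\eta$, and show that $T\ge c\sqrt n\,\ell$ with probability at least $0.9$.

\emph{Case $\beta\ge2$.} Use the sorting schedule. Except with probability $2ne^{-cM}$, the error doubles at each of the first $2n$ update times, as long as the policy is in $\cQ$. Thus $\Delta\ge c\Delta_0>\epsilon$ throughout. Since $\log(b/\Delta_0)\le n$, the policy leaves $\cQ$ within these updates, and $T=\infty$.

\emph{Case $\beta<2$ and $hL\le c_1$.} Use the synchronous schedule. Now $h\le C/(M\sqrt n)$, so $s^2\le c_1hdn\le C\le\sqrt d$. The second claim of Lemma \ref{round} allows $g=CL/(M\sqrt n)$. Apply \eqref{sync} with $k=\lfloor c\ell M\sqrt n/L\rfloor\le n^{3/2}$.

\emph{Case $\beta<2$ and $hL>c_1$.} Now $L\ge cM\sqrt n>2M$, which forces $L=N$. Use the sorting schedule, and note that
\[
1/\beta\le CN/(M\sqrt n)\le\exp\big(CN/(M\sqrt n)\big).
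\]
Let $k=\lfloor c\ell M\sqrt n/N\rfloor\le Cn$, with $c$ small. Except with probability $Cne^{-cM}$, the bound $\|x\|^2\ge e^{-\ell/2}\|x_0\|^2$ holds through the first $k$ updates, or until the policy leaves $\cQ$. None of these policies is $\epsilon$-accurate. Update $k+1$ requires $(k+1)N$ messages, so $T\ge(k+1)N/M\ge c\sqrt n\,\ell$.

This proves Theorem \ref{t3}(c). \hfill$\square$

\section{An Example}\label{sec:7}
The sorting schedule compares messages so as to cover every batch size. For $N=1$, a rule local to each worker already causes divergence. Let a job take two units of time if the $(1,1)$ entry $z$ of its message is negative, and one unit otherwise. Assume the conditions of Theorem \ref{t3}, together with $M\ge n$ and $\eta\ge C/(M\sqrt n)$. We show that, with probability at least $0.9$, the error of the AZOPG doubles at every integer time until the policy leaves $\cQ$.

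Let $\mathcal J_j$ be the set of jobs that start at time $j$. For such a job, \eqref{mom1}, \eqref{mom2} and H\"older's inequality give $\E|z|\ge c\sqrt n\|x_j\|$, while $|\E z|\le C\|x_j\|$. Applying the Paley--Zygmund inequality to $z^+=\max\{z,0\}$ gives $\PP(z\ge c\sqrt n\|x_j\|)\ge2c_3$ for a constant $c_3>0$.

Suppose that $|\mathcal J_j|\ge c_3M$, as holds for $j=0$. By Hoeffding's inequality and Lemma \ref{conc}, with probability at least $1-n^{-2}$,
\[
|\mathcal J_{j+1}|\ge c_3M,\qquad \sum_{\mathcal J_j}z^+\ge cM\sqrt n\|x_j\|,\qquad \Big|\sum_{\mathcal J_j}z\Big|\le Mn^{1/4}\|x_j\| .
\]
The timing rule gives
\[
(x_k)_{11}=(x_0)_{11}-\eta\sum_{j\le k-2}\sum_{\mathcal J_j}z-\eta\sum_{\mathcal J_{k-1}}z^+ .
\]
If the error has doubled so far, then $\sum_{j\le k-2}\|x_j\|\le\|x_{k-1}\|$. Hence
\[
\|x_k\|\ge\big(c\eta M\sqrt n-\eta Mn^{1/4}-1\big)\|x_{k-1}\|\ge2\|x_{k-1}\| .
\]
A union bound over at most $2n$ times proves the claim.

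For $M\ge Cmn^{3/2}$, this example applies to the stepsize of Theorem \ref{t3}(b), which succeeds under every oblivious schedule. The aligned AZOPG retains the guarantee of Theorem \ref{t1} under the same timing rule.

\section{Conclusion}\label{sec:8}
For large well-conditioned plants, we have determined the running time of the AZOPG up to constants when sample-dependent durations can differ by a factor of two. Its linear speedup then ends at order $mn^{3/2}$ workers. Aligning the perturbation with the initial state saves a factor $n$ in rollouts and removes the term $\sqrt n$. For $M\le mn$, the resulting time is optimal among methods that use fixed-precision cost differences and do not know $Q$.

Several questions remain open. For $M>mn$, Theorems \ref{t1} and \ref{t2} differ by the factor $\log(1+M/(mn))$. Theorem \ref{t2} does not cover methods that are given $Q$ or observe trajectories. Theorem \ref{t3}(c) does not cover $\bar t<2\tl$, and we have not optimized the dependence on $\kappa$.

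\appendix
We use the following standard inequalities; see \cite{versh} for the second and third.
\begin{itemize}
\item Paley--Zygmund: $\PP(Y\ge\E Y/2)\ge(\E Y)^2/(4\E Y^2)$ for $Y\ge0$.
\item Khintchine: $\|\,\|S\zeta\|\,\|_q\le C\sqrt q\|S\|_\F$ for a fixed matrix $S$, and likewise for $v$.
\item For the spherical perturbation, $\|\langle U,V\rangle\|_q\le C\sqrt q\|V\|_\F$.
\item Burkholder: for scalar martingale differences $y_l$ and $q\ge2$,
\begin{equation}\label{burk}
\Big\|\sum_ly_l\Big\|_q^2\le C_q\sum_l\|y_l\|_q^2 .
\end{equation}
\end{itemize}
It follows that both kinds of perturbation satisfy, for $\|V\|_\F=1$,
\begin{equation}\label{U}
\|U\|_\F\le\kappa\sqrt d,\qquad \E\langle U,V\rangle^2=1,\qquad \|\langle U,V\rangle\|_q\le Cq\quad(q\ge2).
\end{equation}
For $L\ge d$ independent vectors satisfying \eqref{U}, \cite[Theorem 1]{alpt} states that, with probability at least $1-2e^{-c\sqrt d}$,
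\begin{equation}\label{alpt}
\sup_{\|V\|_\F=1}\Big|\frac1L\sum_{l=1}^L\langle U_l,V\rangle^2-1\Big|\le C\sqrt{d/L}.
\end{equation}

\subsection{Proof of Lemma \ref{reg}}
Let $K$ and $K'=K+Z$ be stabilizing, and put $E=E(K)$. Subtracting their Lyapunov equations and taking the trace gives
\begin{align}
P(K')-P(K)&=\int_0^\infty e^{A_{K'}^\T t}\big[\tfrac12(Z^\T E+E^\T Z)+Z^\T RZ\big]e^{A_{K'}t}dt,\label{diffP}\\
f(K')-f(K)&=\langle Z,EX(K')\rangle+\Tr\big(Z^\T RZX(K')\big).\label{diff}
\end{align}

(a) By \eqref{diffP} based at $K^*$, the matrix $P(K)-P(K^*)$ is positive semidefinite with trace $\Delta(K)$. Hence $\|P(K)\|\le2\kappa$ on $\cQ$. The Lyapunov equation gives $\|K\|^2\le C(1+\|K\|)$, so $\|K\|$ and $\|A_K\|$ are at most $C$. The integral formulas then give $P(K),X(K)\succeq cI$. For $\|Z\|_\F\le c$, we have $A_{K+Z}^\T P(K)+P(K)A_{K+Z}\preceq-Q/2$. This yields the exponential decay, and hence $X(K)\preceq CI$.

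(b) By \eqref{diff} based at $K^*$, $\Delta(K)$ is comparable to $\|K-K^*\|_\F^2$. Taking $K'=K^*$ in \eqref{diff} gives $\Delta(K)\le C\|K-K^*\|_\F\|E\|_\F$. Conversely, the identity
\[
E=2R(K-K^*)-2B^\T(P(K)-P(K^*))
\]
gives $\|E\|_\F\le C\sqrt{\Delta(K)}$. Finally, $\nabla f=EX$ with $cI\preceq X\preceq CI$.

(c), (d) Let $K'\in\cQ$ or $\|Z\|_\F\le c$. The matrix $X(K')-X(K)$ solves the Lyapunov equation for $A_{K'}$ with forcing $-BZX(K)-X(K)Z^\T B^\T$. So its spectral norm is at most $C\|Z\|_\F$. By \eqref{diffP}, $\|P(K')-P(K)\|_\F\le C\|Z\|_\F$. These bounds prove (c). Together with \eqref{diff}, they prove the first inequality of (d) for $\|Z\|_\F\le c$. For larger $Z$, its right side exceeds $b$ once $C$ is large enough. The second inequality follows from (b) and Young's inequality.

\subsection{Proof of Lemma \ref{mom}}
Put $G=\nabla f_\zeta(K)$. By \eqref{par} and \eqref{U}, Lemma \ref{reg}(a) applies to $K+sU$ for $|s|\le r$. Differentiating the Lyapunov equation three times gives $\|\frac{d^3}{ds^3}P(K+sU)\|\le C\|U\|_\F^3$. Truncation at $\tau$ changes a cost by at most $Cne^{-c\tau}$. Therefore
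\[
\Big|\frac{f_\zeta^\tau(K+rU)-f_\zeta^\tau(K-rU)}{2r}-\langle G,U\rangle\Big|\le Cn\Big(r^2d^{3/2}+\frac{e^{-c\tau}}r\Big)\le Cc_0\sqrt\Delta .
\]
Let $a^\circ=\langle G,U\rangle$ for the original method and $a^\circ=v^\T G\zeta/n$ for the aligned one.

Set $g=\int_0^\infty\|Ee^{A_Kt}\zeta\|dt$. By Khintchine's inequality and Lemma \ref{reg}, $\|g\|_q\le C_q\sqrt\Delta$. Since $\|\zeta\|\le\kappa\sqrt n$, we have $\|G\|_\F\le C\sqrt n\,g$ and $\|G\zeta\|\le Cng$. Conditioning on $\zeta$ gives $\|a^\circ\|_q\le C_q\sigma\sqrt\Delta$. Including the rounding in the aligned case, we obtain
\begin{equation}\label{err}
\|a-a^\circ\|_q\le C_q(c_0+2^{-C_0})\sqrt\Delta .
\end{equation}
H\"older's inequality and \eqref{U} now give the moment bounds in \eqref{mom1}.

The mean of $a^\circ U$ is $\nabla f(K)$ for the original method and $\Gamma$ for the aligned one. By \eqref{U}, $\|\E[yU]\|_\F\le\|y\|_2$ for every scalar random variable $y$. Hence $\|\Gamma\|_\F\le C\sqrt\Delta$, and \eqref{err} bounds $\|\E F-\E[a^\circ U]\|_\F$. Lemmas \ref{reg}(b) and \ref{align} give the two claims on $\E F$.

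For \eqref{mom2}, Lemma \ref{align} gives $\|\Gamma\|_\F^2\ge c\Delta$. The entries of $\zeta$ are orthonormal in $L^2$, so Bessel's inequality yields
\[
\kappa^2n\,\E\|G\|_\F^2\ge\E\|G\zeta\|^2\ge\|\E[G\zeta\zeta^\T]\|_\F^2\ge cn^2\Delta .
\]
For the spherical perturbation,
\[
\E\big[\langle G,U\rangle^2\langle V,U\rangle^2\mid\zeta\big]=\frac d{d+2}\big(\|G\|_\F^2+2\langle G,V\rangle^2\big)\ge\tfrac13\|G\|_\F^2 .
\]
Thus $\E\langle a^\circ U,V\rangle^2\ge cn\Delta$. Replacing $a^\circ$ by $a$ and subtracting the mean change the $L^2$ norm by at most $C\sqrt\Delta$. Since $n\ge C_0$, \eqref{mom2} follows.

\subsection{Proof of Lemma \ref{conc}}
The first bound follows from \eqref{burk}. Summing over coordinates gives $\|\,\|\xi_l\|\,\|_q\le C_qs\sqrt d$ and $\|\,\|Z_l\|\,\|_q\le C_qs\sqrt{dL}$, where $Z_l$ is the $l$th partial sum. Now write
\[
\|Z\|^2-\sum_l\E_{l-1}\|\xi_l\|^2=\sum_l\big(\|\xi_l\|^2-\E_{l-1}\|\xi_l\|^2\big)+2\sum_l\langle Z_{l-1},\xi_l\rangle .
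\]
Both sums are martingales. Their increments have $L^q$ norms at most $C_qs^2d$ and $C_qs^2\sqrt{dL}$, respectively. Applying \eqref{burk} to each sum finishes the proof.

\end{document}
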